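# A Sharp Trade-off for Deterministic Black-Box Structured Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix $M$ in an affine space $E$, Structured Low-Rank Approximation asks for a nearby matrix of rank $r$ in $E$. Let $M^\star$ be the nearest one and let $\delta=\|M-M^\star\|$. Under a transversality assumption, the algorithm `NewtonSLRA` of Schost and Spaenlehauer converges locally quadratically to a feasible matrix at distance $O(\delta^2)$ from $M^\star$. We determine how far these two guarantees can be improved by deterministic algorithms which, like `NewtonSLRA`, see the rank constraint only through nearest points and tangent spaces. Our results are local, hold for fixed $r$, and concern the worst case over well-conditioned instances of large enough size. Changing only the second iteration brings the limit within $O(\delta^3)$ of $M^\star$. No such algorithm does better if it converges quadratically from the first step, with uniform constants and one projection per step. More generally, for $1\le j\le k$, reaching distance $O(\delta^{j+1})$ from $M^\star$ with $k$ projections leaves a distance of order $\delta^{j2^{k+1-j}}$ to the feasible set, and this order is attained.

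## 1 Introduction

### 1.1 Motivation and problem statement

Approximate polynomial GCDs, the denoising of Hankel matrices and many data fitting questions lead to the same task: find a matrix of prescribed rank and structure that is close to a given one. We write $\mathcal M$ for the space of real $p\times q$ matrices with the Frobenius norm, and $\mathcal D_r\subset\mathcal M$ for the manifold of matrices of rank $r$.

> **Problem 1 – Structured Low-Rank Approximation (SLRA).** Given an affine subspace $E\subset\mathcal M$ and $M\in E$, approximate the point $M^\star$ of $\mathcal W=E\cap\mathcal D_r$ nearest to $M$.

An output $X$ has two errors: its *infeasibility* $\operatorname{dist}(X,\mathcal W)$ and its *distance to the optimum* $\|X-M^\star\|$. Set $\delta=\operatorname{dist}(M,\mathcal W)$. Schost and Spaenlehauer [16] prove that, near a transversal intersection, the iterates $M_0=M,M_1,\dots$ of their algorithm `NewtonSLRA` tend to some $M_\infty\in\mathcal W$, with

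$$\|M_{i+1}-M_\infty\|\le\gamma\|M_i-M_\infty\|^2\quad(i\ge0),\qquad \|M_\infty-M^\star\|\le\gamma'\delta^2. \tag{1}$$

Their method thus gives up exact optimality in exchange for speed. We ask whether this exchange is necessary, and on what terms.

An iteration of `NewtonSLRA` uses only a nearest point of $\mathcal D_r$ and the tangent space at that point. This is why the analysis in [16] applies to other manifolds. We consider all deterministic algorithms that use the same information.

The *oracle* $\mathcal O$ takes $X\in\mathcal M$ and returns a nearest point $Y\in\mathcal D_r$, that is, a truncated Singular Value Decomposition (SVD). It also returns the subspace $T_Y\mathcal D_r$. Ties are broken by an arbitrary fixed rule. If $\operatorname{rank}X<r$, the oracle reports that there is no nearest point.

To express that nothing else about the rank constraint is used, we allow the manifold to be moved by an unknown linear isometry $Q$ of $\mathcal M$. The oracle $\mathcal O_Q$ of $Q\mathcal D_r$ returns the image under $Q$ of $\mathcal O(Q^{-1}X)$. An *instance* is a triple $(Q,E,M)$ with $M\in E$, and we set $\mathcal W=E\cap Q\mathcal D_r$.

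A *black-box algorithm* is a deterministic procedure that receives $r$, $E$ and $M$, but not $Q$, and may call $\mathcal O_Q$ on arbitrary matrices. Its memory and its other computations are unrestricted. Examples include `NewtonSLRA`, its regularized version [18], Cadzow's algorithm [6], and the Dykstra and Douglas–Rachford iterations.

For $0<\tau\le1$, an instance is *$\tau$-regular* if $M$ has a nearest point $M^\star\in\mathcal W$ such that

- the $r$-th singular value of $Q^{-1}M^\star$ is at least $\tau$;
- every unit normal vector to $Q\mathcal D_r$ at $M^\star$ has a projection of norm at least $\tau$ on the direction space $E^0$ of $E$.

The second condition is a quantitative form of transversality.

### 1.2 Main results

For each $j\ge1$ we describe a black-box algorithm `AnchoredSLRA/j` that makes one call per iteration. The case $j=1$ is `NewtonSLRA`.

**Theorem A.** *There are $C,\delta_0>0$, depending only on $r$ and $\tau$, with the following property. On a $\tau$-regular instance with $\delta=\operatorname{dist}(M,\mathcal W)\le\delta_0$, the iterates of `AnchoredSLRA/j` are well defined and converge to some $M_\infty\in\mathcal W$. For all $k\ge j$,*

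$$\|M_k-M^\star\|\le\Big(\frac{C\delta}{\sqrt j}\Big)^{j+1},\qquad \operatorname{dist}(M_k,\mathcal W)\le\|M_k-M_\infty\|\le\Big(\frac{C\delta}{\sqrt j}\Big)^{j\,2^{k+1-j}}.$$

*If $j\le2$, then also $\|M_{i+1}-M_\infty\|\le C\|M_i-M_\infty\|^2$ for all $i\ge0$.*

Our main result is the matching lower bound.

**Theorem B.** *Let $r,k\ge1$, $1\le j\le k+1$, $p,q\ge 8r(k+2)^2$ and $0<\delta\le1/50$. Set*

$$\varepsilon_j=\Big(\frac{\delta}{60\sqrt{rj}}\Big)^j .$$

*There are a linear subspace $E$, independent of $\delta$, and a matrix $M\in E$ with the following property. For every black-box algorithm making at most $k$ calls, there is a $\frac14$-regular instance $(Q,E,M)$ with $\operatorname{dist}(M,\mathcal W)\le\delta$ on which the output $X$ satisfies at least one of the following:*

- $\|X-M^\star\|\ge\varepsilon_j$;
- $j\le k$ *and* $\operatorname{dist}(X,\mathcal W)\ge\varepsilon_j^{\,2^{k+1-j}}$.

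The isometry $Q$ in our proof preserves $E$ and fixes $M$. For algorithms that commute with isometries, such as those named above, the bound therefore holds with $Q=\mathrm{Id}$, on one explicit instance of Problem 1.

We draw three consequences in Section 6, for fixed $r$, fixed $\tau\le\frac14$ and large enough matrices.

1. The exponent $2$ in the second inequality of (1) is sharp for `NewtonSLRA`. `AnchoredSLRA/2` raises it to $3$ at the same cost. No black-box algorithm with one call per iteration can exceed $3$ while keeping the first inequality with a uniform constant.
2. We find all pairs $(a,b)$ such that $k$ calls can give distance $O(\delta^a)$ to the optimum and infeasibility $O(\delta^b)$. For $k=5$, `NewtonSLRA` gives $(2,32)$, and the optimal pairs are $(3,32)$, $(4,24)$, $(5,16)$ and $(6,10)$.
3. For small fixed $\delta$ and unrestricted size, approximating $M^\star$ within $\epsilon$ takes $(2+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ calls. Reaching infeasibility $\epsilon$ takes only $\log_2\ln(1/\epsilon)+O(1)$ calls.

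Theorem B concerns a space $E$ built for the purpose, so it gives no bound for a prescribed structure such as Hankel matrices. It does not cover randomized algorithms. Nor does it cover methods that use the curvature of $\mathcal D_r$, such as Newton's method on the Lagrange equations, which can converge quadratically to $M^\star$. It shows that any method with that property, uniformly in the size, must leave the deterministic black-box model.

### 1.3 Related works

Lewis and Malick [11] prove linear convergence of alternating projections on transversal manifolds, and Andersson and Carlsson [2] compare the limit with the nearest point. The closest work to ours is [16].

Since then, Nagasaka [13] has studied variants of `NewtonSLRA` aimed at better approximate GCDs. Xiao, Wang, Tang and Toh [17] give another quadratically convergent projection method. Zheng and Chen [18] obtain quadratic convergence under intrinsic transversality and bound the deviation of their limit from the nearest point. Chen, He and Huang [7] show that the limit of `NewtonSLRA` defines a second-order retraction, a property that concerns inputs displaced tangentially to $\mathcal W$. For Newton's method on the Lagrange equations, see for instance [8]. We know of no earlier lower bound relating the two errors.

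The ingredients of our algorithm are classical. Projecting the data, rather than the current iterate, on linearized constraints is the idea of the Hasofer–Lind iteration [9]. We accelerate this step with Broyden's method [4]. Its analysis in Section 4.2 follows the argument of Broyden, Dennis and Moré [5]; explicit rates of the form $(1/\sqrt k)^k$ were given by Lin, Ye and Zhang [12].

The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [14]. Splitting a chain into disjoint links to defeat proximal oracles is an idea used by Woodworth and Srebro [15]. Chains with doubly exponential decay give the $\log\log(1/\epsilon)$ bounds for convex minimization in [3, 10]. In those works the adversary designs the nonlinear function. Here it must use an isometric copy of $\mathcal D_r$, answer exact SVD queries anywhere in $\mathcal M$, and control two errors at once.

### 1.4 Organization of the paper

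Section 2 gives local estimates that do not depend on the matrix size. Section 3 describes the algorithm. Sections 4 and 5 prove Theorems A and B, and Section 6 derives their consequences.

## 2 Preliminaries

### 2.1 Notations and basic facts

Our algorithm commutes with isometries, so we take $Q=\mathrm{Id}$ in Sections 2–4. We fix a $\tau$-regular instance and write $w=M^\star$. Constants, and the threshold for "$\delta$ small", depend only on $r$ and $\tau$.

We write $\Pi_F$ for the orthogonal projection on an affine space $F$, and $S=\Pi_{E^0}$. Operators on $\mathcal M$ carry the operator norm, and $\|\cdot\|_{HS}$ is their Hilbert–Schmidt norm.

If $\|x-w\|\le\tau/4$, then $\sigma_r(x)\ge3\tau/4$ and $\sigma_{r+1}(x)\le\tau/4$. Hence $x$ has a unique nearest point $\Pi(x)\in\mathcal D_r$. Let $P(x)$ and $P'(x)$ be the projectors on the orthogonal complements of the column and row spaces of $\Pi(x)$. Set

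$$\nu(x)=x-\Pi(x),\qquad N(x):Z\mapsto P(x)ZP'(x),\qquad F(x)=E\cap\ker N(x).$$

Then $N(x)$ is the projector on the normal space at $\Pi(x)$, its kernel is the tangent space, and $N(x)x=\nu(x)$. Moreover $D\nu(y)=N(y)$ when $y$ has rank $r$; see [16, Lemmas 2.1 and 3.2].

**Lemma 2.1.** *The first two derivatives of $N$ and $\nu$ are bounded by a constant for $\|x-w\|\le\tau/4$. There is a constant $0<\rho\le\tau/8$ such that, for $\|x-w\|\le\rho$, the spaces $E$ and $\ker N(x)$ meet transversally and*

$$\Pi_{F(x)}(z)=z-K(x)N(x)z\qquad(z\in E), \tag{2}$$

*where the operator $K(x)$ and its first two derivatives are bounded by a constant.*

*Proof.* Let $\hat x=\begin{pmatrix}0&x\\x^\intercal&0\end{pmatrix}$. On the circle $|\lambda|=\tau/2$, the resolvent $(\lambda-\hat x)^{-1}$ has spectral norm at most $4/\tau$. Integration on this circle gives

$$\frac1{2\pi i}\oint(\lambda-\hat x)^{-1}d\lambda=\operatorname{diag}(P(x),P'(x)),\qquad \frac1{2\pi i}\oint\lambda(\lambda-\hat x)^{-1}d\lambda=\widehat{\nu(x)}.$$

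Differentiating under the integral sign proves the first claim.

The symmetric operator $A=NSN+\mathrm{Id}-N$ commutes with $N$. Regularity gives $A(w)\succeq\tau^2\mathrm{Id}$, so $A(x)\succeq\frac12\tau^2\mathrm{Id}$ on a ball of constant radius $\rho$. This implies transversality. Put $K=SNA^{-1}$, so that $NK=N$. The range of $K$ lies in $E^0$ and is orthogonal to $E^0\cap\ker N$. This proves (2), and the bounds on $K$ follow from those on $N$. ∎

### 2.2 The iteration `NewtonSLRA`

One iteration of `NewtonSLRA` maps $x\in E$ to

$$\varphi(x)=\Pi_{F(x)}(x)=x-K(x)\nu(x).$$

Part (b) below is the convergence theorem of [16]. We include a short proof because we need uniform constants.

**Lemma 2.2.** *There are constants $c_1\ge1$ and $\rho_1>0$ such that:*

*(a) if $\|x-w\|\le\rho$, $z\in F(x)$ and $\|z-w\|\le\tau/4$, then $\|\nu(z)\|\le c_1(\|z-x\|+\|\nu(x)\|)^2$;*

*(b) if $z_0\in E$ and $\|z_0-w\|\le\rho_1$, then the sequence $z_{l+1}=\varphi(z_l)$ converges to some $z_\infty\in\mathcal W$, with*

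$$\|z_l-z_\infty\|\le c_1\|\nu(z_l)\|,\qquad\|z_{l+1}-z_\infty\|\le c_1\|z_l-z_\infty\|^2.$$

*Proof.* For $y=\Pi(x)$ we have $\|y-w\|\le2\rho$, $\nu(y)=0$ and $D\nu(y)(z-y)=0$. Taylor's formula gives (a).

For (b), Lemma 2.1 and (a) give a constant $c$ such that, near $w$,

$$\|z_{l+1}-z_l\|\le c\|\nu(z_l)\|,\qquad\|\nu(z_{l+1})\|\le c\|\nu(z_l)\|^2.$$

We have $\|\nu(z_0)\|\le\rho_1$. For $\rho_1$ small, induction shows that $\|\nu(z_l)\|$ is at least halved at each step and that $\|z_l-w\|\le(1+2c)\rho_1$. So $z_l$ converges to a point $z_\infty\in E$ with $\nu(z_\infty)=0$, and

$$\|\nu(z_l)\|\le\|z_l-z_\infty\|\le2c\|\nu(z_l)\|.$$

Both inequalities follow after enlarging $c_1$. ∎

## 3 Algorithm `AnchoredSLRA`

Besides $\varphi$, we use the map

$$\psi(x)=\Pi_{F(x)}(M),$$

which projects the input instead of the current iterate. The optimum is a fixed point of $\psi$. The algorithm takes $j-1$ steps of Broyden's method on the equation $x-\psi(x)=0$, applies $\psi$ once, and then iterates $\varphi$.

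> **Algorithm 1: `AnchoredSLRA/j`**
>
> Set $M_0\leftarrow M$, and let $B_0$ be the identity of $E^0$. For $i=0,1,2,\dots$:
>
> 1. Call the oracle at $M_i$, and let $F_i$ be the intersection of $E$ with the returned tangent space.
> 2. If $i\le j-2$:
>    - set $g_i\leftarrow M_i-\Pi_{F_i}(M)$;
>    - if $i\ge1$, set $B_i\leftarrow B_{i-1}+g_i\langle s_{i-1},\cdot\rangle/\|s_{i-1}\|^2$, or $B_i\leftarrow B_{i-1}$ if $s_{i-1}=0$;
>    - set $s_i\leftarrow-B_i^{-1}g_i$ and $M_{i+1}\leftarrow M_i+s_i$.
> 3. If $i=j-1$, set $M_{i+1}\leftarrow\Pi_{F_i}(M)$.
> 4. If $i\ge j$, set $M_{i+1}\leftarrow\Pi_{F_i}(M_i)$.

**Complexity.** As in `NewtonSLRA`, each iteration needs one SVD and one linear least squares problem. Step 2 also solves a system whose matrix is a perturbation of the identity of rank at most $i$.

For $j=2$ we have $M_1=\varphi(M)$ and $M_2=\psi(M_1)$. The only change from `NewtonSLRA` is then the point projected in the second iteration.

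## 4 Rate of convergence

### 4.1 Analysis of one iteration

**Proposition 4.1.** *There is a constant $c_2$ such that, for $\delta$ small,*

$$\psi(w)=w,\qquad \|D\psi(w)\|_{HS}\le c_2\delta,\qquad\|D^2\psi(x)\|\le c_2\quad\text{for }\|x-w\|\le\rho.$$

*Proof.* By (2), $\psi(x)=M-K(x)\big(N(x)(M-x)+\nu(x)\big)$. Lemma 2.1 then bounds $D^2\psi$.

By transversality, $\mathcal W$ is a manifold near $w$ with affine tangent space $F(w)$. Since $w$ is nearest to $M$, we get $\psi(w)=w$. Formula (2) now shows that $M-w=Sn$ for a normal vector $n$ at $w$. Regularity gives $\|n\|\le\delta/\tau$.

Let $L(x)=S-K(x)N(x)S$, the projector on $E^0\cap\ker N(x)$. As $LS=L$ and $LN=0$,

$$\psi(x)-w=-K(x)N(x)w+L(x)\big(n-N(x)n\big).$$

The first term has zero derivative at $w$, because

$$N(x)w=(P(x)-P(w))\,w\,(P'(x)-P'(w)).$$

Let dots denote derivatives at $w$ in a direction $h$. Since $n=N(w)n$, we obtain

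$$D\psi(w)h=-L(w)(\dot Pn+n\dot P').$$

It remains to compute this last factor, which is, up to sign, the Weingarten map of $\mathcal D_r$ (see [1]). Let $h_T=h-N(w)h$. Differentiating $P^2=P$ and $P(x)\Pi(x)=0$ gives $P\dot PP=0$ and $\dot Pw=-Ph_T$ at $w$. With $w^\dagger$ the Moore–Penrose inverse, it follows that

$$\dot Pn=(w^\dagger)^\intercal w^\intercal\dot Pn=-(w^\dagger)^\intercal h_T^\intercal n.$$

Symmetrically, $n\dot P'=-n\,h_T^\intercal(w^\dagger)^\intercal$. The map $h\mapsto ah^\intercal b$ has Hilbert–Schmidt norm $\|a\|\|b\|$, and composing with orthogonal projectors does not increase this norm. Hence

$$\|D\psi(w)\|_{HS}\le2\|w^\dagger\|\|n\|\le2\sqrt r\,\delta/\tau^2.\qquad∎$$

From now on we assume $c_2\delta\le1/72$ and $8\delta\le\min(\rho,\rho_1)$. For $x\in E$ with $\|x-w\|\le8\delta$, we have $\|D\psi(x)\|\le9c_2\delta\le\frac12$. Writing $G(x)=x-\psi(x)$, we get

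$$\|\psi(x)-w\|\le9c_2\delta\|x-w\|,\qquad \tfrac12\|x-w\|\le\|G(x)\|\le2\|x-w\|. \tag{3}$$

Any nearest point of $\mathcal W$ to $M$ is a fixed point of $\psi$ in this ball, so $M^\star$ is unique.

### 4.2 Convergence of `AnchoredSLRA`

**Proposition 4.2.** *For $1\le m\le j-1$, we have $\|M_m-w\|\le4\delta\,(40c_2\delta/\sqrt m)^m$.*

*Proof.* We may suppose that step 2 is applied for all $i$. If some $g_i=G(M_i)$ vanishes, the sequence is constant and equal to $w$ from then on, so we consider only earlier indices. Put

$$J=DG(w),\qquad\Delta_i=B_i-J,\qquad u_i=\frac{s_i}{\|s_i\|},\qquad\eta_i=\frac{g_{i+1}-g_i-Js_i}{\|s_i\|}.$$

Then $g_{i+1}=\|s_i\|(\eta_i-\Delta_iu_i)$. Thus $\Delta_{i+1}$ maps $u_i$ to $\eta_i$ and agrees with $\Delta_i$ on $u_i^\perp$. Summing over the steps gives

$$\|\Delta_{i+1}\|_{HS}^2+\sum_{l\le i}\|\Delta_lu_l\|^2=\|\Delta_0\|_{HS}^2+\sum_{l\le i}\|\eta_l\|^2. \tag{4}$$

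We show by induction that

$$\|M_i-w\|\le8\delta,\qquad\|g_i\|\le2^{1-i}\delta,\qquad\|\Delta_i\|_{HS}\le10c_2\delta.$$

This holds for $i=0$, where $\|\Delta_0\|_{HS}\le c_2\delta$. Suppose it holds up to $i$. Then $\|B_i-\mathrm{Id}\|\le11c_2\delta\le\frac12$, so $B_i$ is invertible and $\|s_i\|\le2\|g_i\|$.

By (3), both $M_i$ and $M_{i+1}$ lie within $4\|g_i\|\le8\delta$ of $w$. Hence $\|\eta_i\|\le2^{3-i}c_2\delta$, and the right side of (4) is at most $100c_2^2\delta^2$. Finally,

$$\|g_{i+1}\|\le\kappa_i\|g_i\|,\qquad\kappa_i:=2(\|\eta_i\|+\|\Delta_iu_i\|)\le36c_2\delta\le\tfrac12 .$$

This completes the induction.

By (4), $\sum_i\kappa_i^2\le(40c_2\delta)^2$. The inequality of arithmetic and geometric means gives $\prod_{i<m}\kappa_i\le(40c_2\delta/\sqrt m)^m$, and we conclude with (3). ∎

**Proof of Theorem A.** Let $e=\|M_{j-1}-w\|$. If $j=1$, then $e=\delta$. If $j\ge2$, we use Proposition 4.2 and the inequality $(j-1)^{-(j-1)/2}\le2^jj^{-j/2}$. In both cases, for a constant $c_3$,

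$$e\le4\delta,\qquad e\le(c_3\delta/\sqrt j)^j.$$

By (3), $\|M_j-w\|\le9c_2\delta e\le e/2$. Since $\|\nu(M_{j-1})\|\le e$, Lemma 2.2(a) gives $\|\nu(M_j)\|\le7c_1e^2$. Lemma 2.2(b), started at $M_j$, provides the limit $M_\infty\in\mathcal W$ and the bound

$$c_1\|M_k-M_\infty\|\le(7c_1^3e^2)^{2^{k-j}}\qquad(k\ge j).$$

This proves the second estimate of the theorem. For $\delta$ small we have $7c_1^3e^2\le1$, and so

$$\|M_k-w\|\le\|M_k-M_\infty\|+\|M_\infty-M_j\|+\|M_j-w\|\le(56c_1^2+9c_2)\,\delta e.$$

As $\sqrt j\le2^j$, the first estimate follows.

Lemma 2.2(b) gives the quadratic inequality for $i\ge j$. It remains to treat $i=0,1$ when $j=2$. Write $d_i=\|M_i-M_\infty\|$.

Both $M_1=\psi(M)$ and $M_\infty$ are within $O(\delta^2)$ of $w$, and $d_0\ge\delta$. Hence $d_1=O(d_0^2)$. Next, Lemma 2.2 and $\|\nu(M_1)\|\le d_1$ give

$$d_2\le c_1^2(d_2+2d_1)^2\le2c_1^2d_2^2+8c_1^2d_1^2.$$

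For $\delta$ small, $2c_1^2d_2\le\frac12$, and thus $d_2\le16c_1^2d_1^2$. ∎

## 5 Lower bound

Fix $r,k,j,p,q,\delta$ as in Theorem B. This section does not use Sections 2–4.

### 5.1 A family of instances

Let $\Lambda$ be the disjoint union of the following sets of *labels*:

- the *chain labels* $0,1,\dots,k+1$;
- for $1\le l<j$, a set $G_l$ of $r$ *guard labels*;
- for $1\le l\le k$, two sets $A_l$ and $C_l$, each of $m_l=4r(l+1)+1$ *spare labels*.

For other values of $l$ these sets are empty. The *tied* labels are the elements of

$$\mathcal C=\{j+1,\dots,k+1\}\cup\bigcup_lC_l.$$

For $a\in\mathcal C$, put $\pi(a)=a-1$ if $a$ is a chain label, and $\pi(a)=a$ otherwise. The map $\pi$ is injective, and its image contains neither $0$ nor a guard label.

Each label $a$ gives two indices $a^-$ and $a^+$. We add a set $\mathcal B$ of $r$ *base indices*, one of which is called $o$. The number of indices is at most

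$$r+2(4rk^2+13rk+3k+2)\le8r(k+2)^2.$$

We use them to name some of the rows and some of the columns; any others remain unnamed. We write $e_u$ for coordinate vectors, $e_{u,v}=e_ue_v^\intercal$, and $X[u,v]$ for entries. For $\xi\in\mathbb R^\Lambda$, put $\xi^\pm=\sum_a\xi_ae_{a^\pm}$.

Let $E$ be the linear space of matrices $X$ such that:

- **(E1)** in the rows and columns indexed by $\mathcal B$, all entries vanish except possibly the diagonal ones and those at $(o,a^\pm)$ and $(a^\pm,o)$;
- **(E2)** $X[o,a^\pm]=X[a^\pm,o]$ for all $a\in\Lambda$;
- **(E3)** $X[a^+,o]=X[a^-,o]$ for $a\ne1$, and $X[1^+,o]=X[1^-,o]+X[0^+,0^+]-X[0^-,0^-]$;
- **(E4)** $X[a^-,o]=X[\pi(a)^+,\pi(a)^+]$ for all $a\in\mathcal C$.

Set $\zeta=\sum_{b\in\mathcal B}e_{b,b}$, $\omega_l=1+1/l$ and $t=\delta/\sqrt{5rj}$. The input matrix is $M=\zeta+tH$, where

$$H=e_{o,1^-}+e_{1^-,o}+e_{0^-,0^-}+\sum_{a=1}^{j-1}e_{a^+,(a+1)^-}+\sum_{l=1}^{j-1}\omega_l\sum_{g\in G_l}e_{g^+,g^+}.$$

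Both $\zeta$ and $H$ lie in $E$. Since $\|H\|^2\le3+(j-1)(1+4r)\le5rj$, we have $\|M-\zeta\|\le\delta$.

The idea is as follows. The *links* $e_{a^+,(a+1)^-}$ give the optimum a coordinate of order at least $t^a$ at label $a$, for $1\le a\le j$. From label $j$ on, (E4) forces each coordinate to be the square of the previous one. A call uncovers at most one more chain label, so the last coordinate is still hidden after $k$ calls.

Until Section 5.3, we write $\mathcal W=E\cap\mathcal D_r$.

**Lemma 5.1.** *Consider the matrices*

$$X=\alpha zz^\intercal+\sum_{b\in\mathcal B\setminus\{o\}}\beta_be_{b,b},\qquad z=e_o+\xi^-+\xi^+, \tag{5}$$

*where $\alpha$ and the $\beta_b$ are nonzero, and $\xi_a=\xi_{\pi(a)}^2$ for $a\in\mathcal C$. They all belong to $\mathcal W$, and every $X\in\mathcal W$ with $\|X-\zeta\|<1$ has this form.*

*Proof.* The first claim is a direct check. For the second, the $\mathcal B\times\mathcal B$ block of $X$ is diagonal and invertible. Its Schur complement vanishes because $X$ has rank $r$. With $\alpha=X[o,o]$, this means

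$$X[u,v]=X[u,o]X[o,v]/\alpha\qquad(u,v\notin\mathcal B).$$

Conditions (E2) and (E3) for label $0$ then give $X[0^+,0^+]=X[0^-,0^-]$, so $X[1^+,o]=X[1^-,o]$. Put $\xi_a=X[a^-,o]/\alpha$. Then (5) holds, and (E4) reads $\xi_a=\xi_{\pi(a)}^2$. ∎

**Lemma 5.2.** *The instance $(\mathrm{Id},E,M)$ is $\frac14$-regular. Every nearest point $M^\star$ satisfies*

$$\|M^\star-\zeta\|\le0.04,\qquad|M^\star[j^-,o]|\ge0.96\,(t/5)^j.$$

*Proof.* The part of $\mathcal W$ within distance $\frac12$ of $\zeta$ is compact and contains $\zeta$. So a nearest point exists, and every nearest point is within $2\delta\le0.04$ of $\zeta$. Its parameters in (5) therefore satisfy

$$\alpha\ge0.96,\qquad\alpha\|z\|^2\le1.04,\qquad\|\xi\|\le\frac{0.04}{2\alpha}\le\frac1{48}.$$

**Step 1: the size of $\xi_j$.** Up to terms independent of $\xi$, the squared distance from $M$ to the matrix (5) is $\alpha^2(1+2\|\xi\|^2)^2-2\alpha t\,h(\xi)$, where

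$$h(\xi)=2\xi_1+\xi_0^2+\sum_{a=1}^{j-1}\xi_a\xi_{a+1}+\sum_{l=1}^{j-1}\omega_l\sum_{g\in G_l}\xi_g^2 .$$

Replacing each $\xi_a$ by $|\xi_a|$ preserves the constraints and does not increase this distance. To bound $|\xi_j|$, we may thus assume $\xi\ge0$.

The variables $\xi_1,\dots,\xi_j$ are free once we substitute $\xi_{j+l}=\xi_j^{2^l}$. Stationarity in $\xi_a$, for $1\le a\le j$, gives

$$t\,\partial_ah=2\alpha\|z\|^2\,\partial_a\|\xi\|^2.$$

Here $\partial_a\|\xi\|^2=2\xi_a$ for $a<j$, and $\partial_j\|\xi\|^2\le2\xi_j+4\xi_j^3+8\xi_j^7+\dots\le2.1\,\xi_j$. Hence $t\,\partial_ah\le5\xi_a$. Since $\partial_1h\ge2$ and $\partial_ah\ge\xi_{a-1}$ for $2\le a\le j$, we obtain $\xi_j\ge(t/5)^j$.

**Step 2: regularity.** Clearly $\sigma_r(M^\star)\ge0.96$. Let $n\neq0$ be normal to $\mathcal D_r$ at $\zeta$, that is, zero on the rows and columns in $\mathcal B$. We complete $n$ to a matrix $X\in E$ as follows:

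- for $a\in\mathcal C$, put $n[\pi(a)^+,\pi(a)^+]$ at the four positions $(o,a^\pm)$, $(a^\pm,o)$;
- put $n[0^+,0^+]-n[0^-,0^-]$ at $(o,1^+)$ and $(1^+,o)$.

The entries of $n$ used here are distinct, so $\|X\|^2\le5\|n\|^2$. Therefore $\|\Pi_En\|\ge\langle n,X\rangle/\|X\|\ge\|n\|/\sqrt5$.

The column and row spaces of $M^\star$ are obtained from those of $\zeta$ by replacing $e_o$ with $z$. Each of the two projectors changes by at most $\sqrt2\|\xi\|<0.03$ in spectral norm, so the normal projector changes by at most $0.06$. A unit normal vector at $M^\star$ thus has a projection on $E$ of norm at least $0.94/\sqrt5-0.06>\frac14$. ∎

### 5.2 Analysis of one call

For a set $J$ of labels, let $J^\pm=\{a^-,a^+:a\in J\}$. For $1\le i\le k+1$, define

$$J_i=\{i,\dots,k+1\}\cup\bigcup_{l\ge i}(G_l\cup A_l\cup C_l),\qquad K_i=J_i\setminus(\{i\}\cup G_i),\qquad I_i=K_i^\pm\cup\{i^+\}.$$

For $i\le k$ we have

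$$J_{i+1}=K_i\setminus(A_i\cup C_i),\qquad J_{i+1}^\pm\subset I_i\subset J_i^\pm .$$

A matrix *avoids* a set of indices if its rows and columns with these indices vanish. It has *level $i$* if it is the sum of a multiple of $M$ and a matrix that avoids $J_i^\pm$.

**Lemma 5.3.** *If $X$ has level $i\le k$, then every nearest point of $\mathcal D_r$ to $X$ avoids $I_i$.*

*Proof.* Write $X=\lambda M+X'$, where $X'$ avoids $J_i^\pm$. Both indices of the link $e_{a^+,(a+1)^-}$ lie in $I_i$ if $a\ge i$, and neither does otherwise. Hence $M$ and $X$ are block diagonal with respect to $I_i$ and its complement. The $I_i\times I_i$ block of $X$ is that of $\lambda M$.

If this block is zero, then $X$ avoids $I_i$, and so does any truncated SVD of $X$.

Otherwise $\lambda\ne0$ and $i<j$. The block has at most one nonzero entry in each row and column. These entries are equal to $\lambda t$ or to $\lambda t\omega_l$ with $l>i$, so the spectral norm of the block is less than $|\lambda|t\omega_i$. The other block contains the submatrix $\lambda t\omega_i\mathrm{Id}_r$ at the indices $g^+$, $g\in G_i$. It therefore has $r$ singular values at least $|\lambda|t\omega_i$. The singular vectors of the $r$ largest singular values of $X$ thus vanish on $I_i$, and the Eckart–Young theorem concludes. ∎

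The next lemma moves an arbitrary new query to the next level, without changing anything the algorithm has seen.

**Lemma 5.4.** *Let $0\le i\le k$, and let $X_1,\dots,X_i$ have levels $1,\dots,i$. For every $X\in\mathcal M$ there is a linear isometry $R$ of $\mathcal M$ such that:*

- *$R$ preserves $E$ and fixes $M,X_1,\dots,X_i$;*
- *$R$ fixes the points and preserves the tangent spaces returned by $\mathcal O$ at $X_1,\dots,X_i$;*
- *$RX$ has level $i+1$.*

*Proof.* Suppose first that $i=0$. We have $\mathcal M=\mathbb RM\oplus(E\cap M^\perp)\oplus E^\perp$. The second summand contains $e_{0^-,0^+}$, and the third contains $e_{o,0^-}-e_{0^-,o}$. Both matrices avoid $J_1^\pm$, since $J_1=\Lambda\setminus\{0\}$. Let $R$ fix $M$ and act isometrically on each of the other two summands, sending the component of $X$ to a multiple of the matrix just named.

Now let $i\ge1$.

**Step 1: an orthogonal decomposition.** Let $Y_l$ be the point returned at $X_l$, when there is one. Let $U\subset\mathbb R^p$ be spanned by the $e_b$, $b\in\mathcal B$, and the columns of the $Y_l$. Define $U'\subset\mathbb R^q$ in the same way with rows. Both spaces have dimension at most $r(i+1)$. By Lemma 5.3, their vectors vanish on $I_i$.

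Let $\mathcal S$ be the space of matrices that avoid $I_i$, and put

$$\mathcal Z=\mathcal S+\mathbb RM+\{ue_{i^+}^\intercal:u\in U\}+\{e_{i^+}u'^\intercal:u'\in U'\}.$$

This space contains $M$ and all the $X_l$ and $Y_l$.

Let $L=\mathbb R^{K_i}$, and split it as $L_{\rm tied}\oplus L_{\rm free}$ according to whether a label lies in $\mathcal C$. For $u$ and $u'$ in orthonormal bases of $U$ and $U'$, consider the maps

$$\xi\mapsto u(\xi^\pm)^\intercal,\quad\xi\mapsto\xi^\pm u'^\intercal\quad(\xi\in L),\qquad\theta:\xi\mapsto\sum_a\xi_ae_{\pi(a)^+,\pi(a)^+}\quad(\xi\in L_{\rm tied}). \tag{6}$$

These are at most $m_i$ isometric embeddings in $\mathcal M$. The images of the first two kinds are supported on positions with one index in $K_i^\pm$ and the other outside $I_i$. The image of $\theta$ is supported on diagonal positions in $I_i\times I_i$ where $M$ vanishes. So the images are pairwise orthogonal, and their sum $\mathcal Y$ is orthogonal to $\mathcal Z$.

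Let $\mathcal X=(\mathcal Z\oplus\mathcal Y)^\perp$, and fix $a_0\in A_i$. The matrix $e_{a_0^-,a_0^+}$ lies in $\mathcal X$.

**Step 2: the definition of $R$.** Through (6), the component of $X$ in $\mathcal Y$ is described by at most $m_i$ vectors of $L$. Since $|A_i|=|C_i|=m_i$, there is an isometry $\Omega$ of $L$ that preserves $L_{\rm tied}$ and $L_{\rm free}$ and maps all these vectors into $\mathbb R^{C_i\cup A_i}$. We define $R$ on the three summands:

- on $\mathcal Z$, it is the identity;
- on $\mathcal Y$, it replaces $\xi$ by $\Omega\xi$ in each embedding (6);
- on $\mathcal X$, it is an isometry sending the component of $X$ to a multiple of $e_{a_0^-,a_0^+}$.

Every element of $\mathcal Z$ has level $i+1$. The other two components of $RX$ avoid $J_{i+1}^\pm$; for the image of $\theta$, this uses that $\pi$ is the identity on $C_i$. So $RX$ has level $i+1$.

**Step 3: the tangent spaces.** The tangent space at $Y_l$ is spanned by the matrices $uv^\intercal$ with $u$ in the column space of $Y_l$, and those with $v$ in its row space. In the first case $u\in U$. Write $v=v_0+\xi^-+\eta^+$, where $\xi,\eta\in L$ and $v_0$ vanishes on $K_i^\pm$. Then $uv_0^\intercal\in\mathcal Z$, so

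$$R(uv^\intercal)=u\big(v_0+(\Omega\xi)^-+(\Omega\eta)^+\big)^\intercal,$$

which is again tangent. The second case is symmetric.

**Step 4: the space $E$.** We view each of the equations (E1)–(E4) as a matrix, so that together they span $E^\perp$. The equations attached to labels in $K_i$ span the same space as the matrices

$$e_b(\xi^\pm)^\intercal,\qquad\xi^\pm e_b^\intercal,\qquad e_o(\xi^\pm)^\intercal-\xi^\pm e_o^\intercal,\qquad(\xi^+-\xi^-)e_o^\intercal,\qquad\eta^-e_o^\intercal-\theta(\eta),$$

where $b\in\mathcal B\setminus\{o\}$, $\xi\in L$ and $\eta\in L_{\rm tied}$. Each of these families is preserved by $R$.

All the other equations lie in $\mathcal Z$. Indeed, each entry they involve either pairs a base index with an index outside $K_i^\pm$, or is a diagonal entry at $0^\pm$ or at $\pi(a)^+$ with $a\in\mathcal C\setminus K_i$. These diagonal indices are outside $I_i$. Hence $R$ preserves $E^\perp$, and so it preserves $E$. ∎

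### 5.3 Proof of Theorem B

**Step 1: the choice of $Q$.** We may assume that the algorithm makes exactly $k$ calls, at matrices $Z_1,\dots,Z_k$. Call its output $Z_{k+1}$. For $0\le i\le k+1$, we construct an isometry $Q_i$ that preserves $E$, fixes $M$, and has the following property: in the run with $\mathcal O_{Q_i}$, the matrix $X_l=Q_i^{-1}Z_l$ has level $l$ for all $l\le i$.

Take $Q_0=\mathrm{Id}$. Given $Q_i$, apply Lemma 5.4 to $Q_i^{-1}Z_{i+1}$ and set $Q_{i+1}=Q_iR^{-1}$. For $l\le i$ we have $Q_{i+1}^{-1}Z_l=X_l$, and $R$ preserves $\mathcal O(X_l)$. Hence

$$\mathcal O_{Q_{i+1}}(Z_l)=\mathcal O_{Q_i}(Z_l)\qquad(l\le i).$$

The algorithm is deterministic, so it produces the same $Z_1,\dots,Z_{i+1}$ with both oracles. Moreover $Q_{i+1}^{-1}Z_{i+1}=RQ_i^{-1}Z_{i+1}$ has level $i+1$, as required.

Let $Q=Q_{k+1}$. The instance $(Q,E,M)$ is the image of $(\mathrm{Id},E,M)$ under $Q$. It is therefore $\frac14$-regular, and $M$ is within $\delta$ of its feasible set. The two errors of the output equal those of $X=Q^{-1}Z_{k+1}$ in the instance $(\mathrm{Id},E,M)$, where we now work. Since $X$ has level $k+1$ and $M[(k+1)^-,o]=0$,

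$$X[(k+1)^-,o]=0. \tag{7}$$

**Step 2: the alternative.** Put $\mu=(t/5)^j$. Then $\mu\le0.004$ and $\mu/5\ge(t/25)^j\ge\varepsilon_j$.

If $j=k+1$, then (7) and Lemma 5.2 give $\|X-M^\star\|\ge0.96\mu\ge\varepsilon_j$.

Suppose that $j\le k$ and $\|X-M^\star\|<\varepsilon_j$. To bound $\operatorname{dist}(X,\mathcal W)$ from below, it suffices to consider $Y\in\mathcal W$ with $\|X-Y\|\le\|X-M^\star\|$. Such a $Y$ is within $0.4\mu$ of $M^\star$. By Lemmas 5.1 and 5.2, it has the form (5) with $0.95\le\alpha\le1.05$ and

$$|\xi_j|\ge\frac{0.96\mu-0.4\mu}{1.05}\ge\frac\mu2 .$$

The constraints give $\xi_{k+1}=\xi_j^{2^{k+1-j}}$. By (7),

$$\|X-Y\|\ge\alpha\,\xi_{k+1}\ge0.95\,(\mu/2)^{2^{k+1-j}}\ge\varepsilon_j^{\,2^{k+1-j}}.\qquad∎$$

The construction keeps each $Q_i^{-1}Z_l$ fixed once $i\ge l$. Theorem B therefore remains true if the oracle also returns all singular values of $Q^{-1}Z_l$.

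## 6 Applications

### 6.1 The limit of a quadratically convergent iteration

By Theorem A, `AnchoredSLRA/2` satisfies (1) with $\delta^3$ in place of $\delta^2$. We first check that the change of algorithm is needed.

**Proposition 6.1.** *On the instance $(\mathrm{Id},E,M)$ of Section 5.1 with $k=1$, $j=2$ and $\delta$ small, the limit of `NewtonSLRA` satisfies $\|M_\infty-M^\star\|\ge\varepsilon_2=\delta^2/(7200r)$.*

*Proof.* Let $D$ be the isometry that changes the signs of the rows and of the columns $2^\pm$. It preserves $E$ and $\mathcal D_r$, so it commutes with $\varphi$.

The matrix $M$ has level $1$, so its nearest point in $\mathcal D_r$ avoids $1^+$ and $2^\pm$ by Lemma 5.3. The tangent space at that point is thus preserved by $D$ and orthogonal to $M-DM=2te_{1^+,2^-}$. It follows that $DM_1=M_1$. All later iterates are then fixed by $D$, so $M_\infty[2^-,o]=0$. Lemma 5.2 concludes. ∎

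**Corollary 6.2.** *Fix $p,q\ge200r$. Consider a black-box algorithm that computes $M_0=M,M_1,\dots$, using at most $i$ calls for $M_i$. Suppose that, on all $\frac14$-regular instances with $\operatorname{dist}(M,\mathcal W)$ below a fixed threshold, it converges to some $M_\infty\in\mathcal W$ and satisfies the first inequality of (1) with a fixed $\gamma$. Then for every small $\delta$, one of these instances has $\operatorname{dist}(M,\mathcal W)\le\delta$ and*

$$\|M_\infty-M^\star\|\ge\frac12\Big(\frac{\delta}{60\sqrt{3r}}\Big)^3.$$

*Proof.* Apply Theorem B with $k=j=3$ to the output $M_3$. Suppose that $\|M_\infty-M^\star\|<\varepsilon_3/2$. Then $\|M_0-M_\infty\|\le2\delta$, so $\|M_3-M_\infty\|\le\gamma^7(2\delta)^8$. For $\delta$ small this is less than both $\varepsilon_3/2$ and $\varepsilon_3^2$, which contradicts both alternatives. ∎

### 6.2 The attainable exponents

**Corollary 6.3.** *Fix $r,k\ge1$, $0<\tau\le\frac14$, $p,q\ge8r(k+2)^2$, and real numbers $a>1$, $b>0$. Put $j=\lceil a\rceil-1$. The following are equivalent:*

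- *some black-box algorithm with $k$ calls guarantees $\|X-M^\star\|=O(\delta^a)$ and $\operatorname{dist}(X,\mathcal W)=O(\delta^b)$, uniformly over $\tau$-regular instances, as $\delta=\operatorname{dist}(M,\mathcal W)\to0$;*
- *$a\le k+1$ and $b\le j\,2^{k+1-j}$.*

*Proof.* The second condition implies the first by Theorem A, since $a\le j+1$ and $j\le k$.

Conversely, Theorem B with index $k+1$ gives $a\le k+1$. With index $j$, its first alternative fails for small $\delta$ because $a>j$. Its second alternative gives the bound on $b$. ∎

### 6.3 The cost of the optimal solution

**Corollary 6.4.** *Fix $r\ge1$, $0<\tau\le\frac14$ and a small enough $\delta>0$. Consider the $\tau$-regular instances of all sizes with $\operatorname{dist}(M,\mathcal W)\le\delta$. As $\epsilon\to0$, the least worst-case number of calls of a black-box algorithm is*

$$(2+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\qquad\text{to guarantee }\|X-M^\star\|\le\epsilon,$$

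$$\log_2\ln(1/\epsilon)+O(1)\qquad\text{to guarantee }\operatorname{dist}(X,\mathcal W)\le\epsilon.$$

*Proof.* By Theorem A with $j=k$ and Theorem B with $j=k+1$, the best worst-case distance to the optimum after $k$ calls is $\exp(-\frac12k\ln k+O(k))$. This gives the first formula.

For the second, Theorem A with $j=1$ gives the upper bound. For the lower bound, Theorem B does not apply directly, because an almost feasible output may be far from $M^\star$. We use instead an affine version of its construction.

Take $j=1$ in Section 5.1, and set

$$M'=\zeta+t(e_{o,1^-}+e_{o,1^+}+e_{1^-,o}+e_{1^+,o}),\qquad E'=\{X\in E: X[o,o]=1,\ X[1^-,o]=t\}.$$

Then $M'\in E'$. We also add to the definition of $E'$ the equations $X[b,b]=1$ for $b\in\mathcal B$.

The base block of every matrix of $E'$ is invertible. So the proof of Lemma 5.1 shows that $\mathcal W'=E'\cap\mathcal D_r$ consists exactly of the matrices (5) with $\alpha=\beta_b=1$ and $\xi_1=t$. This set is closed, and each $Y\in\mathcal W'$ has

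$$Y[(k+1)^-,o]=t^{2^k}.$$

Choosing $\xi$ supported on $1,\dots,k+1$ shows that $\operatorname{dist}(M',\mathcal W')=O(t^2)$, uniformly in $k$. This is at most $\delta$ for $\delta$ small, and every nearest point is within $O(t)$ of $\zeta$. The completions in Step 2 of Lemma 5.2 lie in the direction space of $E'$. That step therefore shows that $(\mathrm{Id},E',M')$ is $\frac14$-regular for $\delta$ small.

The matrix $M'$ and the added equations lie in the space $\mathcal Z$ of Lemma 5.4 for every $i\ge1$. For these $i$, the isometry $R$ thus also preserves $E'$ and fixes $M'$.

Now consider an algorithm that makes $k-1$ calls on $(E',M')$, and prefix a dummy call at $\zeta$, which has level $1$. Step 1 of Section 5.3 applies, starting from $Q_1=\mathrm{Id}$, and yields (7). The output is therefore at distance at least $t^{2^k}$ from the feasible set. Since $t=\delta/\sqrt{5r}$ does not depend on $k$, infeasibility at most $\epsilon$ requires $k\ge\log_2\ln(1/\epsilon)-O(1)$. ∎
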